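# On the Decay of the Coding Capacity over Generations of Reverse-Complement and Palindromic Duplications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reverse-complement and palindromic duplications of a fixed length $k\ge2$ have coding capacity $0$ when their number is unlimited. We determine how fast the capacity is lost over $g$ generations, where a generation applies any number of disjoint duplications. For a fixed alphabet and a fixed $k\ge 2$ there are exactly three behaviors: the capacity is $\Theta(1/g)$, it is $\Theta(2^{-g})$, or it reaches $0$ after finitely many generations. For reverse-complement duplication over the DNA alphabet, it is $\Theta(1/g)$ if $k$ is even and $\Theta(2^{-g})$ if $k$ is odd. Explicit codes attain these orders. For ternary palindromic duplication they also attain the optimal leading constant.

## 1 Introduction

Data stored in the DNA of a living organism is copied whenever a cell divides, and each copying may introduce duplications. A *palindromic duplication* inserts the reverse of a factor immediately after it. A *reverse-complement duplication* also complements the inserted letters. One round of copying may err in many places, but the letters it inserts can be copied only in later rounds. For example, here are two generations of reverse-complement duplications of length $2$, with the new letters underlined:

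$$\mathsf{AACTGG}\ \Rrightarrow\ \mathsf{AA\underline{TT}CTG\underline{CA}G}\ \Rrightarrow\ \mathsf{AATTC\underline{GA}TGCAG\underline{CT}}.$$

String-duplication systems were studied in [2], and codes for them in [4], where any number of tandem duplications of a fixed length is corrected at a positive rate. Yohananov and Schwartz [7] showed that reversing the copy changes this completely. For every length $k\ge2$, a code correcting any number of palindromic or reverse-complement duplications has bounded size. Codes for a single such error appear in [1, 5], and Zabokritskiy [9] bounds the redundancy for a fixed or sublinear number of errors. Disjoint tandem duplications were considered by Yu and Schwartz [8]. Closest to our model, Sun and Ge [6] correct any number of disjoint palindromic or reverse-complement duplications with one redundant symbol, provided $k\ge3\lceil\log_q n\rceil$, where $n$ is the code length and $q$ the alphabet size.

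In our terms, [6] treats one generation of long duplications, and [7] treats infinitely many generations. This suggests a question that, to our knowledge, has not been asked: *at what rate can data be stored if it has to survive $g$ generations?* We denote this rate by $R(g)$. General insertion-correcting codes do not help, since one generation may already double the length of a string.

We find the order of $R(g)$ for both channels, every alphabet, and every fixed $k\ge2$. The answer is given in Table 1. It depends on a single parameter, the number $m$ of *colors*. This is $q/2$ for reverse-complement duplication of odd length, and $q$ otherwise. Thus, channels that all have capacity $0$ in [7] lose their capacity at very different speeds. For $m=3$ we determine $\lim_{g\to\infty} gR(g)$ exactly. For fixed $q$ and $m\ge4$, we bound the limit points of $gR(g)$ by quantities whose ratio tends to $1$ as $k$ grows (Corollary 19).

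**Table 1.** The coding capacity as $g\to\infty$, for fixed $q$ and $k\ge2$. Reverse-complement duplication requires an even $q$.

| Type | $q$ | $m$ | $R(g)$ | Location |
|---|---|---|---|---|
| Reverse complement, $k$ odd | $2$ | $1$ | $0$ for $g\ge g_0(k)$ | Corollary 6 |
| | $4$ | $2$ | $\Theta(2^{-g})$ | Corollary 12 |
| | $\ge6$ | $q/2$ | $\Theta(1/g)$ | Corollaries 14, 19 |
| Reverse complement, $k$ even | $2$ | $2$ | $\Theta(2^{-g})$ | Corollary 12 |
| | $\ge4$ | $q$ | $\Theta(1/g)$ | Corollaries 14, 19 |
| Palindromic | $2$ | $2$ | $\Theta(2^{-g})$ | Corollary 12 |
| | $3$ | $3$ | $\sim\dfrac{\log_3(2k)}{(k-1)g}$ | Corollary 19 |
| | $\ge4$ | $q$ | $\Theta(1/g)$ | Corollaries 14, 19 |

Section 2 defines the model. Section 3 develops the basic tools and settles the case of one color. Section 4 treats two colors, and Section 5 treats three or more. Section 6 closes with open questions.

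## 2 Preliminaries

Fix $q\ge2$ and $k\ge2$. Unless stated otherwise, the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $q$ and $k$. Strings are over $\mathbb Z_q$. The letters of a string $x$ are $x[0],x[1],\dots$, its length is $|x|$, and its reverse is $x^R$. A *$k$-factor* consists of $k$ consecutive letters, and the $k$-prefix and $k$-suffix are the first and last $k$-factors. All congruences are modulo $k$.

For palindromic duplication let $\theta(v)=v^R$. For reverse-complement duplication let $\theta(v)=\overline v^R$, where $a\mapsto\overline a$ is an involution of $\mathbb Z_q$ without fixed points. A *duplication* replaces a $k$-factor $v$ by $v\theta(v)$. We write $\Rightarrow$ for one duplication. If $x\Rightarrow^*y$, namely, $y$ is obtained from $x$ by finitely many duplications, then $y$ is a *descendant* of $x$.

**Definition 1.** A *generation* is a step of the form

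$$u_0v_1u_1\cdots v_hu_h\ \Rrightarrow\ u_0\,v_1\theta(v_1)\,u_1\cdots v_h\theta(v_h)\,u_h,$$

where $h\ge0$ and $|v_i|=k$ for all $i$. We say $x$ and $y$ *merge within $g$ generations*, and write $x\downarrow_g y$, if some string is obtained from each of them in at most $g$ generations. We write $x\downarrow y$ if this holds for some $g$.

Disjoint factors evolve independently. Hence

$$x\downarrow_g y\quad\text{and}\quad x'\downarrow_g y'\qquad\text{imply}\qquad xx'\downarrow_g yy'. \tag{1}$$

In particular, a common prefix may be set aside when merging. We may also first replace $x$ and $y$ by descendants, at the cost of the generations spent on deriving them. We never assume that merging is transitive.

**Definition 2.** A code $C\subseteq\mathbb Z_q^n$ *corrects $g$ generations* if no two distinct codewords merge within $g$ generations. The largest size of such a code is $A(n;g)$, and the *coding capacity* is

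$$R(g)=\limsup_{n\to\infty}\frac1n\log_qA(n;g).$$

Our upper bounds rely on the following observation.

**Lemma 1.** *If $\mathbb Z_q^B$ can be partitioned into $M$ classes so that any two strings in a class merge within $g$ generations, then $R(g)\le\frac1B\log_qM$.*

*Proof.* Cut each codeword into blocks of length $B$ and a shorter remainder. By (1), distinct codewords differ in the remainder or in the class of some block. Thus $A(n;g)\le M^{n/B}q^B$. ∎

For even $k$, complementing the letters in odd positions is a bijection that turns each reverse-complement duplication into the palindromic duplication at the same position [9, Theorem 4.1]. Indeed, a letter and its copy lie in positions of opposite parity, and an insertion of even length preserves the parity of all other positions. This bijection maps generations to generations, so the two channels have the same $A(n;g)$. It therefore suffices to treat two cases:

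- *Palindromic duplication.* Each letter is a *color* by itself. We set $s=1$.
- *Reverse-complement duplication with odd $k$.* Each pair $\{a,\overline a\}$ is a *color*. We set $s=2$.

There are $m=q/s$ colors, and a copied letter keeps its color. We fix a *representative* letter in each color. The set of colors occurring in $x$ is denoted by $\chi(x)$. For each nonempty set $S$ of colors we fix a string $p_S$ with

$$\chi(p_S)=S,\qquad |p_S|=k\lceil |S|/k\rceil .$$

## 3 Merging Strings, and the Case of One Color

We begin with a sufficient condition for merging in a linear number of generations. It is a variant of the *summary* of [7] that records first appearances of colors instead of $k$-factors.

**Definition 3.** Let $|x|\ge k$. Write

$$x=u\,w_0\,b_1w_1\cdots b_hw_h, \tag{2}$$

where $|u|=k$, and $b_1,\dots,b_h$ are those letters after $u$ whose color has not occurred earlier in $x$. The *type* $\tau(x)$ consists of $u$, the letters $b_1,\dots,b_h$, and the residues of $|w_0|,\dots,|w_h|$ modulo $k$.

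**Example 1.** For palindromic duplication with $q=3$ and $k=2$, the string $0001101221$ decomposes as $00|0|1|101|2|21$. Its type is $(00;\,1,2;\,1,1,0)$.

There are $O(1)$ types. A duplication lengthens one of the $w_i$ by $k$ letters, so it preserves the type.

The next lemma is essentially known. Its proof combines the pushing step of Ben-Tolila and Schwartz [1, Lemma 2] with the suffix argument of [7].

**Lemma 2.** *Let $|x|\ge k$ and $\chi(v)\subseteq\chi(x)$. Then $x\Rightarrow^*x'v$ for some $x'$ with $|x'|\ge k$ and $\chi(x')=\chi(x)$. If $|v|\equiv0$, then also $\tau(x')=\tau(x)$.*

*Proof.* First let $v=a$ be a letter. Duplicate a $k$-factor containing the color of $a$. In the palindromic case, $a$ now occurs in positions of both parities. In the other case $a$ now occurs and $k$ is odd, so duplicating the $k$-suffix changes the parity of the number of letters after it. In both cases we can arrange that some occurrence of $a$ is followed by an even number of letters.

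If this number is positive, choose a factor $ybc$, where $b,c$ are letters, $|y|=k-1$, and $y$ contains that occurrence. Then

$$ybc\Rightarrow yb\,\theta(b)\theta(y)\,c\Rightarrow yb\,\theta(b)\theta(y)\,c\,\theta(c)y .$$

The corresponding $a$ in the last copy of $y$ is followed by two fewer letters. Repeat until the string ends in $a$, and then duplicate the current $k$-suffix twice. The result has the required form $x'a$.

For a longer $v$, produce its last letter first, and apply induction to the string preceding that letter. The final claim holds since $\tau(x'v)=\tau(x)$ and $v$ adds no color to $x'$. ∎

In the situation of Lemma 2 we say that $x$ *emits* $v$. If $|x|$ and $|v|$ are $O(1)$, there are finitely many cases, so the emission takes $O(1)$ duplications.

**Lemma 3.** *If $\tau(x)=\tau(y)$ and $|x|,|y|\le n$, then $x$ and $y$ merge within $O(n)$ generations.*

*Proof.* Let $|u|\ge k$. Suppose $|v|=k$ and $\chi(v)\subseteq\chi(u)$. As in [7], take an emission $u\Rightarrow^*u'v$. Then both $u$ and $uv$ derive $u'v\theta(v)v$, so

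$$u\downarrow uv. \tag{3}$$

Next, let $a,b$ be letters with colors in $\chi(u)$. Take an emission $u\Rightarrow^*u'd$ with $|d|=k-1$. By (3), $u'$ and $u'da$ have a common descendant $z$. Thus $ua\Rightarrow^*z$ and $ub\Rightarrow^*zdb$. Applying (3) to $z$ gives

$$ua\downarrow ub. \tag{4}$$

Now compare the decompositions (2) of $x$ and $y$. In corresponding factors $w_i$, pair the letters one by one, and cut the surplus of the longer factor into $k$-factors. This gives $x=ux_1\cdots x_r$ and $y=uy_1\cdots y_r$ with $r\le2n$, where each pair $x_i,y_i$ is one of the following:

- two equal letters;
- two letters of colors already seen;
- the empty string and a string of $k$ letters of colors already seen, in some order.

We claim that $ux_1\cdots x_i$ and $uy_1\cdots y_i$ reach, within $O(i+1)$ generations, a common descendant ending in $p_S$, where $S$ is their set of colors. For $i=0$ this is Lemma 2. For the inductive step, $p_Sx_{i+1}$ and $p_Sy_{i+1}$ are equal or merge by (3) or (4). Their common descendant then emits $p_{S'}$, where $S'$ is the updated set of colors. There are finitely many possible steps, so each costs $O(1)$ generations. ∎

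**Corollary 4.** *For every number of colors, $R(g)=O(1/g)$.*

*Proof.* Use Lemma 1 with types as classes and $B=\lfloor cg\rfloor$, for a small constant $c>0$. ∎

Strings of one color merge much faster, since all their parts can work simultaneously.

**Lemma 5.** *Let $x,y$ have one color, with $\tau(x)=\tau(y)$ and $|x|,|y|\le n$. Then they merge within $\log_2n+O(1)$ generations. If $|x|=|y|$, they merge within $O(1)$ generations.*

*Proof.* Suppose $|x|=|y|$, and let $a$ be a letter of their color. Cut both strings at the same places into pieces with lengths in $[k,2k)$. Let every piece but the last emit $a^k$, and regard this $a^k$ as the beginning of the next piece. Corresponding pieces now have length $O(1)$ and the same type. They merge simultaneously by Lemma 3 and (1).

If $|x|<|y|$, note that one generation can raise $h=\lfloor|x|/k\rfloor$ to any integer in $[h,2h]$. Thus $x$ reaches length $|y|$ within $\lceil\log_2n\rceil$ generations, and the first case applies. ∎

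**Corollary 6.** *Let $m=1$, that is, consider binary reverse-complement duplication of odd length $k\ge3$. There is $g_0(k)$ such that, for all $g\ge g_0(k)$ and $n\ge k$,*

$$A(n;g)=2^k,\qquad\text{and therefore}\qquad R(g)=0 .$$

*Proof.* Strings with different $k$-prefixes never merge. Strings of length $n$ with the same $k$-prefix have the same type, so Lemma 5 applies. ∎

## 4 Two Colors

We now show that with two colors the capacity has order $2^{-g}$. We first construct codes, and then prove a matching upper bound.

### 4.1 A Construction

Suppose $z$ is obtained from $x$ in $g$ generations. We call the letters of $x$, as they appear in $z$, *original*. A letter of $z$ has *address* $i$ if $x[i]$ is the last original letter at or before it.

**Lemma 7.** *For any number of colors, the following hold.*

1. *A letter with address $i$ has the color of some $x[j]$ with $i-(k-1)g\le j\le i$.*
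2. *The position in $z$ of the original letter $x[i]$ is congruent to $i$.*
3. *Every factor of $z$ longer than $k(2^g-1)$ contains an original letter.*

*Proof.* Addresses never change, and the addresses of adjacent letters differ by at most $1$. An inserted block has the address of the last letter of its source. Hence the address of a copy exceeds that of the copied letter by a number in $[0,k-1]$, and the first claim follows by induction. The second holds since all insertions have length $k$.

For the third, let $\ell_t$ be the greatest length of a factor without original letters after $t$ generations. After $t+1$ generations, such a factor consists of $\ell\le\ell_t$ older letters and of parts of $h$ new blocks. New blocks are separated by at least $k$ older letters, so $(h-1)k\le\ell$. Thus $\ell_{t+1}\le2\ell_t+k$. Since $\ell_0=0$, we get $\ell_g\le k(2^g-1)$. ∎

**Construction 1.** Let $m=2$, and set

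$$\lambda=k(2^g-1)+1,\qquad L=\lambda+(k-1)g,\qquad P=L+k-1=k2^g+(k-1)g .$$

For $n\ge P$, let $r=\lfloor n/P\rfloor-1$. The code consists of all strings

$$a_0^{\ell_0}a_1^{\ell_1}\cdots a_r^{\ell_r}\in\mathbb Z_q^n$$

in which $a_0=0$, consecutive letters $a_j,a_{j+1}$ have different colors, and $L\le\ell_j\le P$ for $j<r$. Note that $\ell_r\ge L$ as well.

**Theorem 8.** *The code of Construction 1 has $(sk)^r$ codewords and corrects $g$ generations.*

*Proof.* The size is immediate. Let $z$ be obtained from a codeword in $g$ generations. A *run* is a maximal factor of one color. A run is *long* if its length is at least $\lambda$.

By Lemma 7(3), each long run of $z$ contains original letters. These are consecutive in the codeword and have one color, so they belong to a single factor $a_j^{\ell_j}$. We assign the run to this $j$. From left to right, the assigned indices do not decrease.

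Consider the letters whose addresses are the last $\lambda$ positions of $a_j^{\ell_j}$. They form a factor of length at least $\lambda$, and by Lemma 7(1) they all have the color of $a_j$. Hence some long run is assigned to $j$. Moreover, for $j<r$, the last such run ends immediately before the first original letter of $a_{j+1}^{\ell_{j+1}}$.

The decoder lists the long runs of $z$ and groups consecutive ones of equal color. By the above, the groups correspond to $j=0,\dots,r$. For $j<r$, the letter following group $j$ is $a_{j+1}$. By Lemma 7(2), its position is congruent to $\ell_0+\dots+\ell_j$. This determines the codeword. ∎

### 4.2 The Upper Bound

We need to measure how quickly a short string can imitate a long one. For any nonempty set $S$ of colors, let $t_S(n)$ be the least $g$ such that

$$p_S\downarrow_g p_Sw\qquad\text{whenever}\quad\chi(w)\subseteq S,\quad |w|\equiv0,\quad |w|\le n .$$

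This is finite by Lemma 3. To merge two long strings, we let the beginning of the first imitate the second, while the end of the second imitates the first.

**Lemma 9.** *Let $S$ be any nonempty set of colors, and $p=p_S$. Suppose $w,w'$ have colors in $S$, lengths at most $n$, and $|w|\equiv|w'|$. Then $pw$ and $pw'p$ merge within $t_S(n+O(1))+O(1)$ generations.*

*Proof.* Choose $d$ with colors in $S$, $|d|<k$ and $|dw|\equiv0$. Let the leading $p$ of both strings emit $pd$ in the same way, and set aside the common prefix before $pd$. We may thus assume $|w|\equiv|w'|\equiv0$.

By Lemma 2, $p\Rightarrow^*up$ with $\tau(u)=\tau(p)$, and in particular $|u|\equiv0$. By Lemmas 2 and 3, $u$ and $p$ have a common descendant $zp$. Within $O(1)$ generations we obtain

$$\begin{aligned}pw&\Rightarrow^*u\cdot pw\Rightarrow^*z\cdot p\cdot pw,\\ pw'p&\Rightarrow^*pw'u\cdot p\Rightarrow^*z\cdot pw'u\cdot p .\end{aligned}$$

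Now merge $p$ with $pw'u$ and, simultaneously, $pw$ with $p$. ∎

To imitate a string, we must create both many runs and long runs. Doing one after the other would cost about $2\log_2n$ generations. We avoid the factor $2$ by starting long runs earlier. The schedule comes from the alphabetic codes of Gilbert and Moore [3]: for positive weights $\ell_1,\dots,\ell_r$ with sum $\ell$, there is an ordered binary tree with $r$ leaves, in which every internal node has two children and the $i$-th leaf has depth at most $\log_2(\ell/\ell_i)+2$.

**Lemma 10.** *If $|S|=2$, then $t_S(n)\le\log_2n+O(1)$.*

*Proof.* Here $p=p_S$ has length $k$. Let $w$ be a nonempty string as in the definition of $t_S(n)$. Repeatedly cut from $w$ the shortest prefix whose length is a multiple of $k$, is at least $2k$, and whose $2k$-suffix has both colors. The remainder, if nonempty, has one color or has length $k$, and we take it as a last piece. We obtain

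$$w=w_1\cdots w_r,\qquad w_i=\rho_ie_i,$$

where all lengths are multiples of $k$, each $\rho_i$ has at most one color, and $|e_i|\le2k$. For $i<r$, the string $e_i$ has both colors.

Take a Gilbert–Moore tree for the weights $|w_i|$. Label its root by $p$, and label the children of a node labeled $v$ by $v$ and $\theta(v)$, in this order. Let $v_1,\dots,v_r$ be the labels of the leaves. Each has both colors, and $v_1=p$.

For all $i<r$ simultaneously, perform an emission $e_i\Rightarrow^*e_i'v_{i+1}$, and put $e'_r=e_r$. In $O(1)$ generations, $pw$ becomes

$$y_1\cdots y_r,\qquad y_i=v_i\rho_ie_i',$$

where $|e_i'|=O(1)$ and $|e_i'|\equiv0$.

We claim that $v_i$ and $y_i$ merge within $\log_2|w_i|+O(1)$ generations. Let $\hat\rho_i$ be the $k$-prefix of $\rho_i$, or the empty string if $\rho_i$ is empty. In $O(1)$ generations, $v_i\Rightarrow^*u\hat\rho_ie_i'$ with $\tau(u)=\tau(v_i)$. Merge $u$ with $v_i$ by Lemma 3, and $\hat\rho_i$ with $\rho_i$ by Lemma 5. This proves the claim.

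Consequently, there is a constant $c$ such that the label of a leaf at depth $d$ merges with its $y_i$ within $\log_2n-d+c$ generations. One generation turns the label of an internal node into the concatenation of the labels of its children. By (1) and induction from the leaves, the label of any node at depth $d$ merges with the concatenation of the $y_i$ below it within $\log_2n-d+c$ generations. Applying this to the root completes the proof. ∎

**Theorem 11.** *Let $m$ be arbitrary. Suppose $x,y$ have the same type, at most two colors, and lengths at most $n$, and that their last letters have the same color. Then they merge within $\log_2n+O(1)$ generations.*

*Proof.* By Lemma 5 we may assume there are two colors. Let $p=p_{\chi(x)}$. In $O(1)$ generations we shall split both strings into parts that can be merged simultaneously.

*The beginning.* Suppose the common $k$-prefix has one color, and let $a$ be a letter of that color. Then $x$ and $y$ begin with $\rho b$ and $\rho'b$, where $\rho,\rho'$ have one color and the same type, and the letter $b$ has the other color. Let the $k$-suffixes of $\rho$ and $\rho'$ emit $a^{k-1}$. The two strings preceding the emitted $a^{k-1}$ have one color and the same type, so Lemma 5 merges them. The remaining strings both begin with $a^{k-1}b$ and satisfy the hypotheses of the theorem. We may therefore assume that the common $k$-prefix $u$ has both colors.

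*The end.* Now let $a$ be a letter of the color in which $x$ and $y$ end. Let $e$ be the last $k$-factor of $x$ with both colors, and let $\rho$ be the suffix following it. All letters of $\rho$ have the color of $a$. Let $e$ emit $pa^j$, where $k\le j<2k$ and $j+|\rho|\equiv0$. Do the same in $y$. The resulting suffixes $a^j\rho$ and $a^{j'}\rho'$ have one color and the same type, so Lemma 5 merges them.

*The middle.* What remains is $uwp$ and $uw'p$, with $|w|\equiv|w'|$ and lengths at most $n+O(1)$. Let $u$ emit $p$ in both, set aside the common prefix before it, and apply Lemmas 9 and 10. ∎

**Corollary 12.** *If $m=2$, then*

$$\frac{\log_q(sk)}{k2^g+(k-1)g}\le R(g)\le O(2^{-g}),$$

*and therefore $R(g)=\Theta(2^{-g})$.*

*Proof.* The lower bound follows from Theorem 8. For the upper bound, classify the strings of length $B=2^{g-c}$ by their type and the color of their last letter, where $c$ is a large enough integer constant and $g$ is large. There are $O(1)$ classes. Apply Theorem 11 and Lemma 1. ∎

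## 5 Three or More Colors

Throughout this section $m\ge3$, and

$$K=(m-1)!\,(sk)^{m-2}.$$

### 5.1 A Construction

Construction 1 needs exponentially long runs because the channel can forge shorter ones. With a third color, the decoder can instead wait for a color that is currently missing. A color is kept out by a run whose length is only linear in $g$.

**Construction 2.** Let $L=(k-1)g+1$ and $P=L+(m-2)k$. For $n\ge2$, let $r=\lfloor(n-2)/P\rfloor$. Fix a representative $a_0$ and a color $\delta_0$ different from that of $a_0$. For $j=1,\dots,r$, form

$$\sigma_j=b_1^{e_1}b_2^{e_2}\cdots b_{m-2}^{e_{m-2}}\,a_j^L$$

by making the following choices.

1. Choose letters $b_1,\dots,b_{m-2}$ so that $b_1$ has color $\delta_{j-1}$, and $a_{j-1},b_1,\dots,b_{m-2}$ have distinct colors. Let $\delta_j$ be the one remaining color.
2. Choose $e_1,\dots,e_{m-2}\in\{1,\dots,k\}$.
3. Choose a representative $a_j$ of any color other than $\delta_j$.

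The codeword is $a_0\sigma_1\cdots\sigma_r$, padded to length $n$ with the representative of $\delta_r$. The padding is nonempty.

**Theorem 13.** *The code of Construction 2 has $K^r$ codewords and corrects $g$ generations.*

*Proof.* For each $j$, the three steps offer $(m-2)!\,s^{m-2}$, $k^{m-2}$ and $m-1$ choices, whose product is $K$. It remains to recover all the choices from a string $z$ obtained in at most $g$ generations.

Let $o_j$ denote the first original letter of $\sigma_j$ in $z$, and $o_{r+1}$ that of the padding. By Lemma 7(1), $o_1$ is the first letter of color $\delta_0$. By the same lemma and the choice of $L$, the letter just before $o_j$ has the color of $a_{j-1}$. Thus, locating $o_j$ reveals $a_{j-1}$.

Suppose $o_j$ has been located, with $j\le r$. Scan $z$ from $o_j$ onward, and mark the first occurrence of each of the $m-1$ colors other than that of $a_{j-1}$. By Lemma 7(1), any scanned letter has the color of $a_{j-1}$, or the color of an original letter between $o_j$ and itself, inclusive. Hence the marked letters are original. They are therefore the first letters of $b_1^{e_1},\dots,b_{m-2}^{e_{m-2}}$, followed by $o_{j+1}$.

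By Lemma 7(2), the successive distances between the marked letters are congruent to $e_1,\dots,e_{m-3}$ and $e_{m-2}+L$. We have recovered all $b_i$ and $e_i$, and located $o_{j+1}$. ∎

Both of our decoders make a single pass over the received string.

**Example 2.** Take palindromic duplication with $q=3$, $k=2$, $g=2$ and $n=12$, so $L=3$. The codeword $0|11000|2222|11$ may evolve as

$$011000222211\Rrightarrow0110\underline{01}002\underline{20}22211\Rrightarrow0110010\underline{01}022022211 .$$

The decoder finds $o_1,o_2,o_3$ in positions $1,10,16$. The letters before $o_2$ and $o_3$ give $a_1=0$ and $a_2=2$. The distances $9$ and $6$ give the exponents $2$ and $1$.

**Corollary 14.** *If $m\ge3$, then*

$$\frac{\log_qK}{(k-1)g+(m-2)k+1}\le R(g)\le O(1/g),$$

*and therefore $R(g)=\Theta(1/g)$.*

*Proof.* Combine Theorem 13 and Corollary 4. ∎

### 5.2 The Leading Constant

To sharpen the upper bound, we show that the only task needing linearly many generations is carrying colors along the string. First, imitation is sublinear for any number of colors.

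**Lemma 15.** *For every nonempty set $S$ of colors, $t_S(n)=o(n)$.*

*Proof.* Fix $r\ge1$, and let $w$ be as in the definition of $t_S(n)$. Cut $w$ into at most $r$ pieces whose lengths are positive multiples of $k$ and at most $n/r+k$. Replace each piece by a shortest string of the same type, and call the result $\hat w$. Then $|\hat w|=O(r)$ and $|\hat w|\equiv0$. By Lemma 3 and (1), $\hat w$ and $w$ merge within $O(n/r+1)$ generations.

By Lemma 2, $p_S\Rightarrow^*u\hat w$ with $\tau(u)=\tau(p_S)$, and by Lemma 3, $u\downarrow p_S$. For a given $r$ there are finitely many possible $\hat w$, so these two steps take at most some $f(r)$ generations, independent of $n$. Hence $t_S(n)\le f(r)+O(n/r+1)$. Since $r$ is arbitrary, the claim follows. ∎

**Lemma 16.** *Let $1\le j\le k$. Suppose $x$ has at most $j$ colors and $k\le|x|\le n$. Put $p=p_{\chi(x)}$.*

1. *Within $\frac n{k-j+1}+O(1)$ generations, $x$ reaches a string of length $O(n)$ ending in $p$.*
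2. *If $\tau(y)=\tau(x)$ and $|y|\le n$, then within $\frac n{k-j+1}+o(n)$ generations, $x$ and $y$ reach a common descendant ending in $p$.*

*Proof.* Let $1\le|S|\le j$, so that $|p_S|=k$, and let $\chi(w)\subseteq S$. We first show that, for some $z$,

$$p_Sw\Rightarrow^*p_S\,z\,p_Sp_S\qquad\text{using at most }\tfrac{|w|}{k-j+1}+O(1)\text{ duplications.} \tag{5}$$

For an empty $w$ this is Lemma 2. Otherwise, let $\gamma$ be the color of the last letter of $w$. Let $p_S$ emit a string $c$ consisting of one letter of each color in $S\setminus\{\gamma\}$. While at least $k-|c|$ letters of $w$ lie to the right of $c$, let $d$ consist of the next $k-|c|$ of them, and perform

$$cd\Rightarrow cd\,\theta(d)\theta(c).$$

Then continue with $\theta(c)$ in the role of $c$. Each step passes at least $k-j+1$ letters of $w$. When the process stops, the $k$-suffix contains the current $c$, and also the last letter of $w$ or its copy. It thus has all the colors of $S$, and we let it emit $p_Sp_S$. The $k$-prefix $p_S$ never changes, which proves (5).

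Now decompose $x$ as in (2). Let $p_i=p_{S_i}$, where $S_i=\chi(ub_1\cdots b_i)$. Start with an emission $u\Rightarrow^*u_0p_0$. For $i=0,\dots,h$, apply (5) to $p_iw_i$. After each application with $i<h$, use the last copy of $p_i$ for an emission $p_ib_{i+1}\Rightarrow^*u_{i+1}p_{i+1}$. After at most $\frac n{k-j+1}+O(1)$ duplications we obtain

$$(u_0\,p_0z_0p_0)(u_1\,p_1z_1p_1)\cdots(u_h\,p_hz_hp_h)\,p_h ,$$

where $|z_i|\equiv|w_i|$ and $\chi(z_i)\subseteq S_i$. This proves the first claim.

For the second, apply the same procedure to $y$. The emissions producing the $u_i$ can be chosen identically, so only the $z_i$ differ. Corresponding $z_i$ have congruent lengths, all $O(n)$. By Lemmas 9 and 15, the corresponding factors $p_iz_ip_i$ merge within $o(n)$ further generations. ∎

For the rest of the proof assume $k\ge m-1$, and put

$$\nu=k-m+2,\qquad K'=\begin{cases}K&m=3,\\2mK&m\ge4.\end{cases}$$

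We fix an integer $N\ge1$, and let $W\to\infty$ through multiples of $k$. Terms $o(W)$ may depend on $N$, but the constants in $O(\cdot)$ do not.

**Definition 4.** An *anchor* is a string $f$ with $k\le|f|\le W+k$ that has all $m$ colors, while none of its proper prefixes of length at least $k$ does. A string is *sparse* if none of its factors is an anchor.

In a sparse string of length at least $k$, every factor of length at most $W+k$ misses a color. Otherwise that factor, extended to length $k$ if necessary, would have an anchor as a prefix.

We shall show that sparse strings carry little information, and that almost nothing stored between two anchors survives.

**Lemma 17.** *For $0\le i\le N$, the sparse strings of length less than $(i+1)W$ can be partitioned into $O((K')^i)$ classes, so that any two strings in a class merge within $W/\nu+o(W)$ generations.*

*Proof.* Strings shorter than $k$ form singleton classes. Cut any other sparse string $x$ into pieces $x_1\cdots x_r$, so that each piece, together with the letter preceding it (if any), misses a color. We do so as follows.

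- If $m\ge4$, all pieces have length $W$, except the last, whose length is in $[k,W+k)$.
- If $m=3$, take each piece, from left to right, as long as possible. For $\ell<r$, the piece $x_\ell$ together with its neighboring letters has all three colors. Hence $|x_\ell|+2>W+k$, and $|x_\ell|\ge W$.

In both cases $r\le i+1$.

For $\ell<r$, let $a_\ell$ represent the color of the last letter of $x_\ell$. Let the $k$-suffix of $x_\ell$ emit $a_\ell^{k+1}$, and regard the final $a_\ell^k$ as the beginning of the next piece. This takes $O(1)$ generations and gives new pieces $\tilde x_1,\dots,\tilde x_r$. Each $\tilde x_\ell$ has at most $m-1$ colors, and its length is between $k$ and $|x_\ell|+O(1)$. The class of $x$ is specified by $r$, the types $\tau(\tilde x_1),\dots,\tau(\tilde x_r)$, and the color of the last letter of $x$.

**Case 1:** $m\ge4$. For two strings in a class, corresponding new pieces merge within $W/\nu+o(W)$ generations, by Lemma 16 with $j=m-1$. For $1<\ell<r$, the piece $\tilde x_\ell$ has $k$-prefix $a_{\ell-1}^k$ and length divisible by $k$. Counting by the number $h$ of further colors, it has at most

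$$\sum_{h=0}^{m-2}m(m-1)\cdots(m-h)\,(sk)^h\le2\,m!\,(sk)^{m-2}=K'$$

possible types.

**Case 2:** $m=3$. For $\ell<r$, the piece $\tilde x_\ell$ ends in $a_\ell$, which is determined by $\tau(\tilde x_{\ell+1})$. Thus, for two strings in a class, all corresponding new pieces end in the same color. By Theorem 11 they merge within $\log_2((N+1)W)+O(1)=o(W)$ generations.

For $\ell>1$, the piece $\tilde x_{\ell-1}$ has exactly two colors, and $\tilde x_\ell$ begins with $a_{\ell-1}^kb$, where $b$ has the third color. Given $\tau(\tilde x_{\ell-1})$, there are $2$ choices for $a_{\ell-1}$, $s$ choices for $b$, and $k$ choices for the residue of $|\tilde x_\ell|$. So $\tilde x_\ell$ has at most $2sk=K'$ possible types.

In both cases, the first and last pieces contribute a factor $O(1)$. Summing over $r\le i+1$ gives $O((K')^i)$ classes. ∎

**Theorem 18.** *If $m\ge3$ and $k\ge m-1$, then*

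$$\limsup_{g\to\infty}gR(g)\le\frac{\log_qK'}{k-m+2}.$$

*Proof.* Let $x$ have length $NW$. Repeatedly cut from it the shortest prefix that ends with an anchor. This gives

$$x=y_0f_1y_1\cdots f_hy_h ,$$

where the $f_\ell$ are anchors and the $y_\ell$ are sparse. If $h\ge1$, call the factor between $y_0$ and $y_h$ the *core* of $x$. We label $x$ by $\min(h,2)$, together with the following data.

- If $h=0$: the class of $x$ from Lemma 17, with $i=N$.
- If $h\ge1$: the numbers $i=\lfloor|y_0|/W\rfloor$ and $i'=\lfloor|y_h|/W\rfloor$, the corresponding classes of $y_0$ and $y_h$, the type of $f_1$, and the length of the core modulo $k$.

Since $i+i'\le N$, there are $O(N^2(K')^N)$ labels.

We claim that strings $x,x'$ with the same label merge within $W/\nu+o(W)$ generations. By Lemma 17 and (1), it suffices to merge their cores when $h\ge1$. We use primes for the parts of $x'$, and let $p=p_S$ for the set $S$ of all colors.

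First, $f_1$ and $f_1'$ reach a common descendant $zp$ within $W/\nu+o(W)$ generations. Indeed, if their common $k$-prefix has all the colors, then both anchors equal this prefix, which emits $p$. Otherwise $f_1=fb$ and $f_1'=f'b$, where $f,f'$ have the same type and $m-1$ colors, and $b$ is a letter of the remaining color. Apply Lemma 16(2) to $f$ and $f'$, and let the resulting suffix $p_{\chi(f)}b$ emit $p$. This settles the case $h=1$.

If $h\ge2$, then $h'\ge2$ as well. Write the cores as $f_1w$ and $f_1'w'f'_{h'}$. By the same argument, with Lemma 16(1) in place of Lemma 16(2), $f'_{h'}$ reaches a string $z'p$ of length $O(W)$ within $W/\nu+O(1)$ generations. This can be done while the first anchors are being merged. The cores have now become

$$z\cdot pw\qquad\text{and}\qquad z\cdot p\,w'z'\,p .$$

The lengths of $w$ and $w'z'$ are congruent and are $O(NW)$. By Lemmas 9 and 15, the two strings merge within $o(W)$ further generations. This proves the claim.

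Finally, fix $0<\epsilon<1$, and let $W$ be the largest multiple of $k$ not exceeding $(1-\epsilon)\nu g$. For large $g$, strings with the same label merge within $g$ generations. Lemma 1 with $B=NW$ gives

$$\limsup_{g\to\infty}gR(g)\le\frac{N\log_qK'+2\log_qN+O(1)}{(1-\epsilon)\nu N}.$$

Let $N\to\infty$ and $\epsilon\to0$. ∎

**Corollary 19.** *If $m=3$, then for every $k\ge2$ the codes of Construction 2 have asymptotically optimal rate as $g\to\infty$, and*

$$\lim_{g\to\infty}gR(g)=\frac{\log_q(2sk)}{k-1}.$$

*If $m\ge4$ and $k\ge m-1$, then*

$$\frac{\log_qK}{k-1}\le\liminf_{g\to\infty}gR(g)\le\limsup_{g\to\infty}gR(g)\le\frac{\log_q(2mK)}{k-m+2}.$$

*For fixed $q$ and $m$, as $k\to\infty$, both bounds equal $\big((m-2)\log_qk+O(1)\big)/k$, where the implied constant depends only on $q$.*

*Proof.* Combine Corollary 14 and Theorem 18. ∎

For example, for reverse-complement duplication of even length $k\ge4$ over the DNA alphabet, the two bounds are $\log_4(6k^2)/(k-1)$ and $\log_4(48k^2)/(k-2)$.

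## 6 Conclusion

We determined the order of the coding capacity for $g$ generations of reverse-complement or palindromic duplications of any fixed length $k\ge2$. With one color, only the first $k$ letters can be protected once a bounded number of generations has passed. With two colors, the rate is governed by the doubling of the string, and is $\Theta(2^{-g})$. With more colors, it is governed by the speed at which a color travels along the string, and is $\Theta(1/g)$.

Several constants remain unknown. For $m\ge4$ we have not shown that $gR(g)$ converges, and our explicit upper bound requires $k\ge m-1$. For $m=2$ we do not know whether $2^gR(g)$ converges. For $m=1$ it would be interesting to find the least $g$ for which $R(g)=0$, as a function of $k$.
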